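# Optimal Revenue from One Additive Buyer with $k$ Correlated Items: A Formula up to a Factor $O(k)$, and an Exact Criterion for Infinite Separations

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers $k\ge2$ items to one additive buyer, whose values are drawn from an arbitrary joint distribution $\mathcal D$. The optimal revenue can be infinite even though the grand bundle earns a finite amount. Psomas, Schvartzman and Weinberg asked which $\mathcal D$ behave this way, and found a necessary condition on the support of $\mathcal D$.

Our first main result determines the optimal revenue of *every* $\mathcal D$ up to a factor $O(k)$. The formula makes one greedy pass through the value scales, from high to low, and solves an ironing problem at each. On any finite range of scales, the same pass produces a mechanism that earns an $\Omega(1/k)$ fraction of the computed value. For two items each step is a concave envelope, and the factor is an absolute constant. The order $k$ is tight for this formula.

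Our second main result characterizes infinite separations exactly. Each value scale asks for a convex body with a prescribed amount of surface area facing each direction. The bundling revenue is finite if and only if these bodies can be chosen uniformly bounded. The optimal revenue is finite if and only if they can be chosen uniformly bounded *and nested*.

## 1 Introduction

Suppose a seller faces one additive buyer whose values for $k$ items are drawn from a known distribution $\mathcal D$. For one item, the optimal revenue $\mathrm{Rev}(\mathcal D)$ is the peak of the revenue curve [13]. For independent items, it is within a constant factor of the better of selling separately and selling the grand bundle [2].

Correlation defeats every such comparison. Briest et al. [3] and Hart and Nisan [10] showed that $\mathrm{Rev}(\mathcal D)$ can be infinite while the bundling revenue $\mathrm{BRev}(\mathcal D)$ is finite, and the latter work needs only two items. We call this an *infinite separation*. On such a distribution every finite menu earns finite revenue.

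Psomas, Schvartzman and Weinberg [14] asked what an infinite separation implies about $\mathcal D$. They proved that its support must contain a sequence of the kind used by Hart and Nisan. This condition ignores the probabilities, so it cannot be sufficient: every support carries a distribution of finite mean. It also gives no mechanism for $\mathcal D$.

We define a quantity $\mathrm{Iron}(\mathcal D)$ by a greedy geometric procedure, and show that it determines $\mathrm{Rev}(\mathcal D)$ up to a factor $O(k)$ with no assumption on $\mathcal D$ (Theorem 7). This yields a necessary and sufficient condition for an infinite separation (Theorem 9). It also yields an alternative description of the Hart–Nisan sequences, which the conclusion of [14] asks for (Corollary 13).

Section 2 sets up notation, and Section 3 states the results and discusses related work. The remaining sections contain the proofs.

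## 2 Preliminaries

There are $k\ge2$ items, and the buyer's type $v\in\mathbb R^k_{\ge0}$ is drawn from $\mathcal D$. A *mechanism* $M$ is a menu of options $(q,p)$ with $q\in[0,1]^k$, including $(0,0)$. Each type buys an option maximizing $v\cdot q-p$, with ties broken in any measurable way. Prices may be assumed nonnegative [10, Section 3.1].

We write $\mathrm{Rev}(\mathcal D,M)$ for the expected payment and $\mathrm{Rev}(\mathcal D)$ for its supremum over $M$. Also, $\mathrm{BRev}(\mathcal D):=\sup_p p\Pr[\|v\|_1\ge p]$. Lebesgue measure is denoted by $|\cdot|$, and $\mathbf 1$ is the all-ones vector.

Put $d:=k-1$ and
$$\Delta:=\{x\in\mathbb R^d_{\ge0}:\|x\|_1\le1\},\qquad B:=\{x\in\mathbb R^d:\|x\|_1\le2\}.$$
For $x\in\mathbb R^d$ let $\tilde x:=(x,1-\sum_i x_i)\in\mathbb R^k$. Each nonzero type can be written uniquely as $v=\|v\|_1\tilde x$ with $x\in\Delta$. We call $x$ its *direction*.

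**Definition 1.** A type has *scale* $j\in\mathbb Z$ if $2^j\le\|v\|_1<2^{j+1}$. The *profile* of $\mathcal D$ is the list of measures on $\Delta$ given by
$$\mu_j(E):=2^j\Pr[v\text{ has scale }j\text{ and direction in }E].$$

The total masses already determine the bundling revenue. Summing a geometric series gives
$$\sup_j\mu_j(\Delta)\le\mathrm{BRev}(\mathcal D)\le4\sup_j\mu_j(\Delta).\tag{1}$$

### Brief Overview of Psomas et al. [14]

**Definition 2** ([10, 14]). For a sequence $X=(v_j)_{j\ge1}$ of nonzero types,
$$\mathrm{MenuGap}(X):=\sup\ \sum_j\min_{0\le i<j}\frac{v_j\cdot(q_j-q_i)}{\|v_j\|_1}.$$
The supremum is over $q_1,q_2,\dots\in[0,1]^k$, with $q_0=0$.

**Theorem 3** ([10, Proposition 7.1], [14, Theorem 6]). *If $\mathrm{MenuGap}(X)=\infty$, then some distribution on multiples of the points of $X$ has an infinite separation. Conversely, the support of any distribution with an infinite separation contains such a sequence.*

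The distribution in the first half is chosen to suit $X$, so the theorem does not decide whether a given $\mathcal D$ has an infinite separation. Our proofs do not use it.

## 3 Our Results

Our procedure starts with the cone $\{(z,t):t\ge2\|z\|_\infty\}\subset\mathbb R^d\times\mathbb R$ and grinds down its tip. At scale $j$ it removes as little as possible so that the ground surface has projected area at least $\mu_j$ in every set of directions. We record the depth of the cut in direction $x$ as a number $V(x)$.

**Definition 4.** A *roof* is a function $V$ on $\Delta$ that extends to a nonnegative concave function on $B$. For continuous $f$ on $\Delta$ and $z\in\mathbb R^d$, let
$$\phi_f(z):=\max\Big\{2\|z\|_\infty,\ \max_{x\in\Delta}\big(f(x)+x\cdot z\big)\Big\}.$$
For a roof $V$ and Borel $E\subseteq\Delta$, let
$$\Omega_V:=\{z:\phi_V(z)>2\|z\|_\infty\},\qquad \nu_V(E):=\big|\{z\in\Omega_V:\nabla\phi_V(z)\in E\}\big|.$$

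The epigraph of $\phi_V$ is what remains of the cone, and $\Omega_V$ is the projection of the ground surface. The measure $\nu_V$ is the Monge–Ampère measure of the least nonnegative concave extension of $V$.

**Lemma 5.** *For every roof $W$ and finite measure $m$ on $\Delta$, there is a pointwise least roof $V=:I_m(W)$ with $V\ge W$ and $\nu_V\ge m$. For every Borel $E\subseteq\Delta$ it satisfies*
$$\big|\{z:\phi_V(z)>\phi_W(z),\ \nabla\phi_V(z)\in E\}\big|\le m(E).$$

We call $I_m$ *ironing by $m$*. The last inequality says that the newly ground surface never exceeds what was asked for.

**Definition 6.** For a finite list of measures, let
$$\mathrm{Iron}(m_a,\dots,m_b):=|\Omega_V|,\qquad\text{where } V=I_{m_a}\circ I_{m_{a+1}}\circ\dots\circ I_{m_b}(0).$$
For a distribution, let $\mathrm{Iron}(\mathcal D):=\sup_{a\le b}\mathrm{Iron}(\mu_a,\dots,\mu_b)$.

**Theorem 7.** *For every $k\ge2$ and every distribution $\mathcal D$ on $\mathbb R^k_{\ge0}$,*
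$$\frac{\mathrm{Iron}(\mathcal D)}{72k}\ \le\ \mathrm{Rev}(\mathcal D)\ \le\ 24\,\mathrm{Iron}(\mathcal D).$$
*Moreover, for all $a\le b$, the mechanism of Definition 21 earns at least $\mathrm{Iron}(\mu_a,\dots,\mu_b)/(72k)$.*

The proof occupies Sections 4 and 5. We have not optimized the constants.

The same nested shapes prove both inequalities. Their surface areas form a dual certificate that bounds every mechanism. The points removed from the cone, read as lotteries, form a menu whose revenue is bounded below in terms of the removed volume. The factor $k$ is the one in the formula for the volume of a cone.

Our second main result is stated without reference to the procedure.

**Definition 8.** Let $K\subset\mathbb R^k$ be a convex body. For Borel $E\subseteq\Delta$, consider the part of $\partial K$ that has an outer normal $\tilde x$ with $x\in E$. We say $K$ *carries* a measure $m$ if this part has $(k-1)$-dimensional area at least $m(E)$ for every $E$.

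**Theorem 9.** *Let $k\ge2$ and let $\mathcal D$ be any distribution on $\mathbb R^k_{\ge0}$.*

*(a) $\mathrm{BRev}(\mathcal D)<\infty$ if and only if some ball contains convex bodies $K_0,K_1,\dots$ such that $K_j$ carries $\mu_j$ for every $j\ge0$.*

*(b) $\mathrm{Rev}(\mathcal D)<\infty$ if and only if some ball contains such bodies with $K_0\subseteq K_1\subseteq\cdots$.*

So $\mathcal D$ has an infinite separation exactly when its profile is carried by a bounded family of bodies, but by no bounded nested family. Section 6 gives the proof.

The value of $\mathrm{Iron}$ does not change when zero measures are inserted into the profile, or when a measure is repeated on consecutive scales (Observation 16). By Theorem 7, any amount of such stretching changes the optimal revenue by a factor $O(k)$. Section 7 shows that this is tight. Hence no benchmark that is invariant under stretching determines revenue within a factor $o(k)$.

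**Theorem 10.** *For every even $k\ge32$ there are finitely supported $\mathcal D,\mathcal D'$ whose profiles agree after deleting zeros and merging consecutive repetitions, and which satisfy*
$$\mathrm{Rev}(\mathcal D')\ge\frac{\lfloor k/32\rfloor}{96}\,\mathrm{Rev}(\mathcal D)>0.$$

We finish with three consequences, proved in the appendices. The first writes out the formula for two items. Below, $\mathrm{cav}$ denotes the least concave majorant on $[-2,2]$.

**Corollary 11.** *Let $k=2$ and $P_j(x):=\int(x-y)^+\,d\mu_j(y)$. For $a\le b$, define functions on $[-2,2]$ by*
$$V_{b+1}:=0,\qquad V_j:=\mathrm{cav}(V_{j+1}+P_j)-P_j\quad(j=b,\dots,a).$$
*Then $\mathrm{Iron}(\mu_a,\dots,\mu_b)=V_a(0)/2+V_a(1)$. The supremum of this number over $a\le b$ lies between $\mathrm{Rev}(\mathcal D)/24$ and $144\,\mathrm{Rev}(\mathcal D)$.*

The second applies the formula to a weighted, continuous version of the layered constructions in [10, 14]. Fix positive integers $L_n$ and weights $w_n\in(0,1/2]$. Split the scales $j\ge0$ into consecutive layers of lengths $L_1,L_2,\dots$. If $j$ is the $i$-th scale of layer $n$, then with probability $w_n2^{-j}$ draw the type $2^j(x,1-x)$, with $x$ uniform on $[(i-1)/L_n,i/L_n]$. Put the remaining probability at the origin. This distribution has $\mathrm{BRev}\le1$.

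**Corollary 12.** *This distribution has infinite optimal revenue if and only if*
$$\sum_{n:\ w_nL_n>R}w_n^2=\infty\qquad\text{for every }R>0.$$

For example, take $L_n=n$ and $w_n=n^{-\alpha}/2$ with $\alpha\ge0$. The support is the same for all $\alpha$, but there is an infinite separation exactly when $\alpha\le1/2$.

The third describes $\mathrm{MenuGap}$. Read the sequence backwards, and for each point cut until the face in its direction has projected area at least one.

**Corollary 13.** *Let $X$ have directions $x_1,x_2,\dots$, and put $\mathrm{Iron}(X):=\sup_N\mathrm{Iron}(\delta_{x_1},\dots,\delta_{x_N})$. Then*
$$\frac{\mathrm{Iron}(X)}{9k}\le\mathrm{MenuGap}(X)\le3\,\mathrm{Iron}(X).$$

### Additional Related Work

The closest works are [10] and [14]. We take from them the separation into geometric scales, and the idea of measuring revenue by the growth of a set of allocations. Assadi et al. [1] adapt [14] to bound revenue when the buyer may purchase several options. Hart and Nisan [11] give an elementary proof that an optimal mechanism exists when $\mathcal D$ has finite mean.

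For finitely supported distributions, $\mathrm{Rev}$ is the value of a linear program. Duality theories are developed in [5, 6], and the use of the convex order in screening goes back to Rochet and Choné [15]. These works express revenue through a global optimization problem. Our contribution is that a single greedy pass produces a mechanism and a certificate within $O(k)$ of each other. We make no claim about running time.

Fiat et al. [7] use recursive ironing to solve the FedEx problem exactly, with the recursion running over deadlines. Haghpanah and Hartline [9] give conditions for the exact optimality of bundling in terms of relative values conditional on the bundle value.

The geometric tools are classical. The existence part of the case $W=0$ in Lemma 5 is a Minkowski theorem for convex sets in a cone, due to Schneider [17, Theorem 3]. The general case is a Monge–Ampère obstacle problem of the kind that arises in optimal partial transport [4]. We prove the version we need with the perturbation argument familiar from Gangbo [8]. Lemma 17 is a functional form of the monotonicity of mixed volumes [16].

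## 4 One Step of Ironing

This section proves Lemma 5. We first record some properties of roofs, and then obtain $I_m(W)$ by minimizing a functional.

### 4.1 Basic Properties of Roofs

Every $x\in\Delta$ that attains the maximum defining $\phi_V(z)$ is a subgradient of $\phi_V$ at $z$. Therefore, for $x\in\Delta$,
$$V(x)+x\cdot z\le\phi_V(z),\quad\text{with equality if }z\in\Omega_V\text{ and }x=\nabla\phi_V(z).\tag{2}$$
Write $\mathrm{vol}(f):=\int(\phi_f(z)-2\|z\|_\infty)\,dz$ for the volume removed from the cone.

**Claim 14.** *Let $V$ be a roof of height $\eta:=\max V$.*

*(a) $V$ is $\eta$-Lipschitz for the $\ell_1$ norm, and $V\ge\eta/3$.*

*(b) $\{\|z\|_\infty<\eta/3\}\subseteq\Omega_V\subseteq\{\|z\|_\infty<\eta\}$.*

*(c) $\mathrm{vol}(V)\ge\eta|\Omega_V|/(3k)$.*

*Proof.* Take distinct $x,y\in\Delta$ and put $\delta:=\|x-y\|_1\le2$. The point $y':=x+(x-y)/\delta$ lies in $B$, and $x=(y+\delta y')/(1+\delta)$. Hence $V(x)\ge V(y)/(1+\delta)$, which gives (a). Part (b) follows from $|x\cdot z|\le\|z\|_\infty$ for $x\in\Delta$.

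For (c), take $z\in\Omega_V$ and $x\in\Delta$ with $\phi_V(z)=V(x)+x\cdot z$. For $s\in[0,1]$,
$$\phi_V(sz)\ge(1-s)V(x)+s\phi_V(z)\ge(1-s)\eta/3+2\|sz\|_\infty.$$
So the integrand of $\mathrm{vol}(V)$ is at least $(1-s)\eta/3$ on the set $s\Omega_V$, which has measure $s^d|\Omega_V|$. Integrating over levels gives $\mathrm{vol}(V)\ge\frac\eta3|\Omega_V|\int_0^1s^d\,ds$. ∎

**Claim 15.** *Let $V$ be a roof and $g$ a continuous function on $\Delta$. If $\phi_V$ is differentiable at $z$, then*
$$\frac{d}{d\varepsilon}\phi_{V+\varepsilon g}(z)\Big|_{\varepsilon=0}=\begin{cases}g(\nabla\phi_V(z))&z\in\Omega_V,\\0&z\notin\Omega_V.\end{cases}$$

*Proof.* If $z\in\Omega_V$, the maximizer over $\Delta$ is unique and equals $\nabla\phi_V(z)$. The envelope theorem then applies.

If $z\notin\Omega_V$, then $\phi_V$ has a subgradient of $\ell_1$ norm $2$ at $z$. By differentiability it has no other, so no $x\in\Delta$ attains $\phi_V(z)$. Small perturbations therefore leave the value unchanged. ∎

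These difference quotients are uniformly bounded and vanish outside a common bounded set. We may therefore differentiate under the integral sign below.

### 4.2 Proof of Lemma 5

Let $J(f):=\mathrm{vol}(f)-\int f\,dm$. This functional is continuous in the uniform norm. On roofs it tends to infinity with the height, by Claim 14(b) and (c).

Roofs of height at most a given bound form a compact set. They are equi-Lipschitz, so we only need to check that limits are roofs. Any concave extension $U\ge0$ to $B$ satisfies $U\le2U(0)$, since $B$ is symmetric. The lower limit of a sequence of extensions is therefore a finite, nonnegative, concave extension of the limit.

Thus $J$ has a nonempty compact set of minimizers among the roofs above $W$. Choose from it a roof $V$ that minimizes $\int_\Delta V\,dx$.

In fact $V$ minimizes $J$ among *all* continuous $f\ge W$. To see this, let $\hat f(x):=\inf_z(\phi_f(z)-x\cdot z)$. This function is concave and nonnegative on $B$. Its restriction to $\Delta$ is a roof with $\hat f\ge f$ and $\phi_{\hat f}=\phi_f$, so $J(\hat f)\le J(f)$.

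Now fix a continuous $g\ge0$. Comparing $V$ with $V+\varepsilon g$ and letting $\varepsilon\downarrow0$ gives $\int g\,d\nu_V\ge\int g\,dm$, by Claim 15. Hence $\nu_V\ge m$.

Next compare $V$ with $f:=\max\{W,V-\varepsilon g\}$, and put $A:=\{\phi_V>\phi_W\}\subseteq\Omega_V$. We have $\phi_f=\max\{\phi_W,\phi_{V-\varepsilon g}\}$, which equals $\phi_V$ outside $A$. Therefore
$$0\le\frac{J(f)-J(V)}\varepsilon\le\int_A\frac{\phi_f-\phi_V}{\varepsilon}\,dz+\int g\,dm.$$
Letting $\varepsilon\downarrow0$ gives $\int_Ag(\nabla\phi_V)\,dz\le\int g\,dm$. This proves the inequality displayed in the lemma.

It remains to show that $V$ is least. Let $U\ge W$ be a roof with $\nu_U\ge m$. Then $V':=\min\{U,V\}$ is a roof above $W$, and
$$\begin{aligned}\mathrm{vol}(V)-\mathrm{vol}(V')&\ge\int(\phi_V-\phi_U)^+\,dz\\&\ge\int_{\Omega_U}(V-U)^+(\nabla\phi_U(z))\,dz\\&\ge\int(V-V')\,dm.\end{aligned}$$
The first line uses $\phi_{V'}\le\min\{\phi_U,\phi_V\}$. The second uses (2) for both roofs, and the third uses $\nu_U\ge m$. So $V'$ also minimizes $J$. Our choice of $V$ forces $V'=V$, that is, $V\le U$. ∎

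Minimality immediately gives the following.

**Observation 16.** *The roof $I_m(W)$ is monotone in $W$. Also, $I_0$ is the identity and $I_m\circ I_m=I_m$. Consequently $\mathrm{Iron}(\mu_a,\dots,\mu_b)$ is nondecreasing as the range $[a,b]$ grows, and it is unaffected by zeros and by consecutive repetitions.*

## 5 Ironing Determines the Optimal Revenue

We now prove Theorem 7. Fix a list $\mu_a,\dots,\mu_b$, and set $V_{b+1}:=0$ and $V_j:=I_{\mu_j}(V_{j+1})$. Write
$$\phi_j:=\phi_{V_j},\qquad\gamma_j:=\phi_j-\phi_{j+1}\ge0,\qquad G_j:=\int\gamma_j\,dz,$$
and let $\Omega:=\Omega_{V_a}$ and $\eta:=\max V_a$.

By Lemma 5, every Borel $g\ge0$ on $\Delta$ satisfies
$$\int_{\{\gamma_j>0\}}g(\nabla\phi_j)\,dz\ \le\ \int g\,d\mu_j\ \le\ \int_{\Omega_{V_j}}g(\nabla\phi_j)\,dz.\tag{3}$$
By Claim 14(c),
$$\sum_jG_j=\mathrm{vol}(V_a)\ge\frac{\eta|\Omega|}{3k}.\tag{4}$$
The right half of (3) will bound all mechanisms from above. The left half will bound our mechanism from below.

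### 5.1 Upper Bounding Rev via the Convex Order

We first show that cutting makes the distribution of slopes less dispersed.

**Lemma 17.** *Let $\phi\ge\psi$ be Lipschitz convex functions on $\mathbb R^d$ that agree outside a bounded set. For every convex $h:\mathbb R^d\to\mathbb R$,*
$$\int\big(h(\nabla\phi)-h(\nabla\psi)\big)\,dz\le0.$$

*Proof.* Suppose first that all three functions are smooth. Put $\gamma:=\phi-\psi$ and $\psi_s:=\psi+s\gamma$, which is convex for $s\in[0,1]$. Integration by parts gives
$$\begin{aligned}\frac d{ds}\int\big(h(\nabla\psi_s)-h(\nabla\psi)\big)\,dz&=\int\nabla h(\nabla\psi_s)\cdot\nabla\gamma\,dz\\&=-\int\gamma\,\mathrm{tr}\big(\nabla^2h(\nabla\psi_s)\,\nabla^2\psi_s\big)\,dz.\end{aligned}$$
This is nonpositive, because $\gamma\ge0$ and both Hessians are positive semidefinite.

In general, convolve all three functions with a smooth, compactly supported probability kernel. This preserves the hypotheses. As the kernel shrinks, the gradients converge boundedly almost everywhere, and the smoothed $h$ converges locally uniformly. ∎

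**Lemma 18.** *Let $h_a\le\dots\le h_{b+1}$ be convex functions on $\mathbb R^d$ with values in $[0,3]$ on $B$. Then*
$$\sum_{j=a}^b\int(h_{j+1}-h_j)\,d\mu_j\le3|\Omega|.$$

*Proof.* The functions $\phi_j$ all agree outside $\Omega$, and so do their gradients almost everywhere there. Hence
$$\begin{aligned}\int(h_{j+1}-h_j)\,d\mu_j&\le\int_\Omega h_{j+1}(\nabla\phi_j)\,dz-\int_\Omega h_j(\nabla\phi_j)\,dz\\&\le\int_\Omega h_{j+1}(\nabla\phi_{j+1})\,dz-\int_\Omega h_j(\nabla\phi_j)\,dz.\end{aligned}$$
The first line uses (3), together with $\Omega_{V_j}\subseteq\Omega$ and $h_{j+1}\ge h_j$. The second is Lemma 17. The sum telescopes, and all the gradients lie in $B$. ∎

We now connect this to mechanisms. Given $M$, define
$$h_j(x):=\sup_{(q,p)\in M}\big(\tilde x\cdot q-2^{-j}p\big),\qquad x\in\mathbb R^d.\tag{5}$$
These functions are convex, nonnegative, and nondecreasing in $j$. For $x\in B$, the coordinates of $\tilde x$ sum to $1$ and $\|\tilde x\|_1\le5$. Its positive coordinates therefore sum to at most $3$, so $h_j\le3$ on $B$.

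**Claim 19.** *Types of scale $j$ contribute at most $4\int(h_{j+2}-h_j)\,d\mu_j$ to $\mathrm{Rev}(\mathcal D,M)$.*

*Proof.* Suppose the type $r\tilde x$, with $2^j\le r<2^{j+1}$, buys $(q,p)$. Since this option is optimal and prices are nonnegative, $h_j(x)\le\tilde x\cdot q-p/r$. Also $h_{j+2}(x)\ge\tilde x\cdot q-2^{-j-2}p$. Subtracting gives $h_{j+2}(x)-h_j(x)\ge2^{-j-2}p$. Now take expectations. ∎

**Proposition 20.** $\mathrm{Rev}(\mathcal D)\le24\,\mathrm{Iron}(\mathcal D)$.

*Proof.* Apply Lemma 18 to the families $(h_j)$ and $(h_{j+1})$, and add the results. By Claim 19, the scales $a,\dots,b$ contribute at most $24|\Omega|$. Let $a\to-\infty$ and $b\to\infty$, noting that the zero type pays nothing. ∎

### 5.2 Selling the Removed Points to Lower Bound Rev

If $\eta=0$, then $|\Omega|=0$ and the trivial menu suffices. So assume $\eta>0$. We turn each point near the tip of the cone into a lottery. Its price depends on how far it lies below each of the surfaces $\phi_i$.

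**Definition 21.** Let $Z:=\{(z,t):2\|z\|_\infty\le t\le2\eta\}$ and
$$q(z,t):=\mathbf 1+\frac{(z,0)-t\mathbf 1}{3\eta},\qquad P(z,t):=\frac14\max_{a\le i\le b}2^i\big(\phi_i(z)-t\big)^+.$$
The mechanism $M_{a,b}$ offers the null option and, for each $(z,t)\in Z$, the lottery $q(z,t)$ at price $P(z,t)/(3\eta)$.

On $Z$, every coordinate of $(z,0)-t\mathbf 1$ lies in $[-3\eta,0]$, so the lotteries are feasible. The menu is compact, so favorite options exist. The point $(0,2\eta)$ gives the lottery $\mathbf 1/3$ for free, so no nonzero type takes the null option. Finally,
$$\tilde x\cdot q(z,t)=1+\frac{x\cdot z-t}{3\eta}.\tag{6}$$
Thus the type $r\tilde x$ chooses a point of $Z$ that maximizes $x\cdot z-t-P(z,t)/r$.

**Proposition 22.** $\mathrm{Rev}(\mathcal D,M_{a,b})\ge|\Omega|/(72k)$.

*Proof.* For $a\le j\le b$, define a continuous function on $\Delta$ by
$$g_j(x):=\Big(V_j(x)+\max_{(z,t)\in Z}\big[x\cdot z-t-2^{-j}P(z,t)\big]\Big)^+.$$
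We show that payments are large when $g_j$ is large, and then that $g_j$ is large on average.

Suppose the type $r\tilde x$, with $r\ge2^j$, chooses $(z^*,t^*)$. Since $P\ge0$, the maximum in the definition of $g_j(x)$ is at most $x\cdot z^*-t^*$. By (2) and the definition of $P$,
$$g_j(x)\le\big(\phi_j(z^*)-t^*\big)^+\le4\cdot2^{-j}P(z^*,t^*).$$
This type therefore pays at least $2^jg_j(x)/(12\eta)$. Summing over scales,
$$\mathrm{Rev}(\mathcal D,M_{a,b})\ge\frac1{12\eta}\sum_j\int g_j\,d\mu_j.\tag{7}$$

Now take a point $z$ with $\gamma_j(z)>0$ at which $\phi_j$ is differentiable, and put $x:=\nabla\phi_j(z)$. Claim 14(b) gives $\|z\|_\infty<\eta$. Hence $\phi_{j+1}(z)\le2\eta$ and $(z,\phi_{j+1}(z))\in Z$. At this point of $Z$,
$$P(z,\phi_{j+1}(z))=\frac14\max_{a\le i\le j}2^i\big(\gamma_i(z)+\dots+\gamma_j(z)\big)\le\frac14\sum_{i=a}^j2^i\gamma_i(z).$$
Use this point in the maximum defining $g_j(x)$. The equality case of (2) gives
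$$g_j(\nabla\phi_j(z))\ge\gamma_j(z)-\frac14\sum_{i=a}^j2^{i-j}\gamma_i(z).$$
Integrating over $\{\gamma_j>0\}$ and applying the left half of (3), we get
$$\int g_j\,d\mu_j\ge G_j-\frac14\sum_{i=a}^j2^{i-j}G_i.$$
Since $\sum_{j\ge i}2^{i-j}=2$, the right-hand sides sum to at least $\frac12\sum_jG_j$. Combining this with (7) and (4),
$$\mathrm{Rev}(\mathcal D,M_{a,b})\ge\frac1{24\eta}\cdot\frac{\eta|\Omega|}{3k}=\frac{|\Omega|}{72k}.\qquad∎$$

### 5.3 Wrapping Up

*Proof of Theorem 7.* By definition, $|\Omega|=\mathrm{Iron}(\mu_a,\dots,\mu_b)$. Proposition 22 is therefore the statement about the mechanism, and taking the supremum over $a\le b$ gives the lower bound. Proposition 20 is the upper bound. ∎

## 6 An Exact Criterion: Bounded versus Nested Bodies

This section proves Theorem 9. Let $S_K$ denote the surface area measure of a convex body $K$ on the unit sphere, and let $H_Q$ denote the support function of a compact convex set $Q$. We use three standard facts [16, Chapters 4 and 5]:

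- Surface area is monotone under inclusion.
- The measure $S_K$ is weakly continuous in $K$ for the Hausdorff metric.
- The quantity $\Lambda(Q,K):=\int H_Q\,dS_K$ is monotone under inclusion in each argument. It is $k$ times the mixed volume of $Q$ and $k-1$ copies of $K$.

**Claim 23.** *Fix $T>0$. For each roof $V$ of height at most $T/2$, the set*
$$K(V):=\big\{2\big((z,0)-t\mathbf 1\big):\phi_V(z)\le t\le T\big\}$$
*is a convex body that carries $\nu_V$. Higher roofs give smaller bodies.*

*Proof.* The set is compact and convex, and it has interior because $\phi_V(0)<T$. Monotonicity is clear.

On $\Omega_V$ we have $\phi_V<T$, by Claim 14(b). By (2), the point of $K(V)$ corresponding to $(z,\phi_V(z))$ has outer normal $\tilde x$, where $x=\nabla\phi_V(z)$.

Consider the boundary points corresponding to a Borel set $Y\subseteq\Omega_V$. Their orthogonal projection onto $\mathbf 1^\perp$ equals that of $2(Y\times\{0\})$. It has measure $2^d|Y|/\sqrt k\ge|Y|$, and projection does not increase area. ∎

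*Proof of Theorem 9(a).* If the bodies exist, their surface areas are uniformly bounded. So are the masses $\mu_j(\Delta)$, which are at most $1$ for $j<0$. By (1), $\mathrm{BRev}(\mathcal D)<\infty$.

Conversely, suppose $\mathrm{BRev}(\mathcal D)<\infty$. Lemma 5 shows that the roof $V=I_{\mu_j}(0)$ has $|\Omega_V|=\mu_j(\Delta)$. By (1) and Claim 14(b), these roofs have uniformly bounded height. Apply Claim 23 with a common $T$. ∎

*Proof of Theorem 9(b).* Suppose $\mathrm{Rev}(\mathcal D)<\infty$, and let $V_{j,b}:=I_{\mu_j}\circ\dots\circ I_{\mu_b}(0)$. By Theorem 7 and Claim 14(b), all these roofs have height at most $T/2$ for some $T>0$. They are nondecreasing in $b$ and nonincreasing in $j$.

Set $K_j:=\bigcap_{b\ge j}K(V_{j,b})$. These sets are nested, and they lie between the bodies of the constant roofs $T/2$ and $0$. Each $K_j$ is a Hausdorff limit of bodies that carry $\mu_j$, so it carries $\mu_j$ by weak continuity.

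Conversely, suppose nested bodies $K_j$ lie in a ball $K_\infty$, and fix a mechanism $M$. For $j\ge0$, let $Q_j$ be the closed convex hull of
$$\{q-2^{-i}p\mathbf 1:\ (q,p)\in M,\ 0\le i\le j,\ p\le2^i\}.$$
These sets are nested, contain the origin, and lie in $[-1,1]^k$. For $x\in\Delta$ we have $H_{Q_j}(\tilde x)=h_j(x)$, with $h_j$ as in (5). Since $\|\tilde x\|_2\le1$ and $K_j$ carries $\mu_j$,
$$\begin{aligned}\int(h_{j+2}-h_j)\,d\mu_j&\le\Lambda(Q_{j+2},K_j)-\Lambda(Q_j,K_j)\\&\le\Lambda(Q_{j+2},K_{j+2})-\Lambda(Q_j,K_j).\end{aligned}$$
Sum over $j\ge0$ and apply Claim 19. Types with $\|v\|_1<1$ pay at most $1$, so
$$\mathrm{Rev}(\mathcal D,M)\le1+8\Lambda([-1,1]^k,K_\infty).$$
This bound does not depend on $M$. ∎

## 7 The Factor $k$ Is Necessary: Separating Stretched Profiles

This section proves Theorem 10.

### 7.1 Description of the Construction

Let $n:=\lfloor k/32\rfloor$ and $N:=2^n$. By Hoeffding's inequality for sampling without replacement [12], two random subsets of $[k]$ of size $k/2$ share more than $3k/8$ elements with probability at most $e^{-k/16}$. Since $N^2e^{-k/16}<1$, there are sets $S_1,\dots,S_N$ of size $k/2$ whose pairwise intersections have size at most $3k/8$.

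Put $y:=\mathbf 1/k$ and $\xi_i:=(2\cdot\mathbf 1_{S_i}-\mathbf 1)/k$. Then $\|\xi_i\|_1=1$ and
$$\mathbf 1\cdot\xi_i=0,\qquad\mathbf 1_{S_i}\cdot\xi_i=\tfrac12,\qquad\mathbf 1_{S_{i'}}\cdot\xi_i\le\tfrac14\quad(i'\ne i).$$
Let $m_i$ put mass $2^\ell$ on the direction of $y+2^{-\ell}\xi_i$, for $\ell=1,\dots,n$. Its total mass is less than $2N$.

Set $j_i:=n(i+2)$, and define two profiles:

- $\mathcal D$ has measure $m_i$ at scale $j_i+1$.
- $\mathcal D'$ has measure $m_i$ at each of the scales $j_i+1,\dots,j_i+n$.

All other measures are zero, and every type of scale $j$ has norm exactly $2^j$. The probabilities sum to at most $2N2^{-3n}\le1$, and the remainder goes to the origin. The two profiles are related as Theorem 10 requires.

### 7.2 Comparing the Two Revenues

For $\mathcal D'$, offer each set $S_i$ at price $2^{j_i}/8$. The type $2^{j_i+\ell}(y+2^{-\ell}\xi_i)$ has probability $2^{-j_i}$. It values $S_i$ at least $2^{j_i}/4$ above every other offered set and above the empty set, so it buys $S_i$. There are $nN$ such types, and hence $\mathrm{Rev}(\mathcal D')\ge nN/8$.

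For $\mathcal D$, fix any mechanism and let $u$ be the buyer's utility function, which is $1$-Lipschitz for the $\ell_1$ norm. Fix $i$, put $r:=2^{j_i+1}$, and define
$$F(\tau):=\frac{u(ry+r\tau\xi_i)-u(ry)}{r\tau}\in[-1,1],\qquad0<\tau\le1.$$
For $\tau=2^{-\ell}$, the type $v=ry+r\tau\xi_i$ has probability $1/(r\tau)$. Suppose it buys $(q,p)$.

The types $v':=2ry$ and $v'':=ry+2r\tau\xi_i$ could buy the same option, and $v'+2v''=4v$. Therefore $u(v')+2u(v'')\ge4u(v)+p$, which rearranges to
$$\frac p{r\tau}\le\frac2\tau\Big(\frac{u(2ry)}{2r}-\frac{u(ry)}r\Big)+4\big(F(2\tau)-F(\tau)\big).$$
The function $s\mapsto u(sy)/s$ is nondecreasing, with values in $[0,1]$. Summing over $\ell$, the scale $j_i+1$ therefore contributes at most
$$4N\Big(\frac{u(2ry)}{2r}-\frac{u(ry)}r\Big)+8.$$
The intervals $(r,2r)$ for different $i$ are disjoint. Summing over $i$ gives $\mathrm{Rev}(\mathcal D)\le12N$, so $\mathrm{Rev}(\mathcal D')\ge\frac n{96}\mathrm{Rev}(\mathcal D)$. ∎

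## 8 Conclusion

For one additive buyer with arbitrarily correlated values, a single pass of ironing determines the optimal revenue up to a factor $O(k)$ (Theorem 7). An infinite separation occurs exactly when the value scales are carried by a bounded family of convex bodies but by no bounded nested family (Theorem 9).

It remains open whether a comparable formula achieves a factor independent of $k$. By Theorem 10, such a formula must depend on how many scales each distribution of directions occupies, and not only on their order.

## References

[1] S. Assadi, V. Kher, G. Li, A. Schvartzman. Fine-grained buy-many mechanisms are not much better than bundling. arXiv:2205.14312.

[2] M. Babaioff, N. Immorlica, B. Lucier, S. M. Weinberg. A simple and approximately optimal mechanism for an additive buyer. FOCS 2014.

[3] P. Briest, S. Chawla, R. Kleinberg, S. M. Weinberg. Pricing lotteries. *J. Economic Theory*, 2015.

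[4] L. Caffarelli, R. McCann. Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Annals of Mathematics*, 2010.

[5] Y. Cai, N. Devanur, S. M. Weinberg. A duality-based unified approach to Bayesian mechanism design. STOC 2016.

[6] C. Daskalakis, A. Deckelbaum, C. Tzamos. Strong duality for a multiple-good monopolist. *Econometrica*, 2017.

[7] A. Fiat, K. Goldner, A. Karlin, E. Koutsoupias. The FedEx problem. EC 2016.

[8] W. Gangbo. An elementary proof of the polar factorization of vector-valued functions. *Arch. Rational Mech. Anal.*, 1994.

[9] N. Haghpanah, J. Hartline. When is pure bundling optimal? *Review of Economic Studies*, 2021.

[10] S. Hart, N. Nisan. Selling multiple correlated goods: Revenue maximization and menu-size complexity. *J. Economic Theory*, 2019. arXiv:1304.6116.

[11] S. Hart, N. Nisan. Existence of optimal mechanisms for selling multiple goods: An elementary proof. arXiv:2601.01607.

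[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 1963.

[13] R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

[14] C. A. Psomas, A. Schvartzman, S. M. Weinberg. On infinite separations between simple and optimal mechanisms. arXiv:2205.13039.

[15] J.-C. Rochet, P. Choné. Ironing, sweeping, and multidimensional screening. *Econometrica*, 1998.

[16] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[17] R. Schneider. A Brunn–Minkowski theory for coconvex sets of finite volume. arXiv:1706.03573.

## Appendix A: Ironing When $k=2$

Here $\Delta=[0,1]$ and $B=[-2,2]$. Extend a roof $V$ linearly on $[-2,0]$ and on $[1,2]$ so that it vanishes at $\pm2$. The result $\bar V$ is its least nonnegative concave extension, and $\phi_V(z)=\max_{x\in B}(\bar V(x)+xz)$.

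A point $x$ attains this maximum exactly when $-z$ is a supergradient of $\bar V$ at $x$. Hence
$$\nu_V=-\bar V''\ \text{ on }(-2,2),\qquad\Omega_V=\big(-V(0)/2,\ V(1)\big).\tag{8}$$
Any other nonnegative concave extension $U$ has kinks at $0$ and $1$ no larger than those of $\bar V$. So $\nu_V\ge-U''$ on $[0,1]$.

*Proof of Corollary 11.* Let $W$ be a roof, let $V:=I_{\mu_j}(W)$, and put $U:=\mathrm{cav}(\bar W+P_j)-P_j$.

Since $P_j''=\mu_j$, we have $-U''\ge\mu_j$ and $U\ge\bar W$. So $U$ restricts to a roof that is admissible in Lemma 5, and therefore $U\ge\bar V$. Conversely, $\bar V+P_j$ is a concave majorant of $\bar W+P_j$, so $\bar V\ge U$.

The recursion thus computes the extended roofs. The corollary follows from (8) and Theorem 7. ∎

## Appendix B: Proof of Corollary 12

Suppose first that the series converges for some $R$. We may take $R\ge1$. For $c\ge0$ let $W_c(x):=c+R(4-x^2)/2$, and consider a layer with parameters $w,L$.

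If $wL\le R$, ironing the layer leaves $W_c$ unchanged.

If $wL>R$, define $\beta$ by $\beta=0$ on $(-\infty,-w]$ and the following derivative. Let $\beta'$ rise linearly from $0$ to $w$ on $[-w,0]$, fall linearly to $0$ on $[0,1/L]$, and vanish afterwards. Then $\beta$ is nondecreasing and $0\le\beta\le w^2/2+w/(2L)\le w^2$.

The functions $U_i(x):=W_c(x)+\beta(x-(i-1)/L)$ are concave and nonnegative on $B$. They satisfy $-U_i''\ge wL$ on the $i$-th interval, and
$$W_c\le U_L\le\dots\le U_1\le W_{c+w^2}.$$
By minimality, a roof that enters the layer below $W_c$ leaves it below $W_{c+w^2}$. All roofs in the procedure are therefore uniformly bounded, and the revenue is finite by Theorem 7.

Conversely, suppose the revenue is finite, so that $\rho:=\mathrm{Iron}(\mathcal D)<\infty$. Iron any finite number of initial layers, and consider one with $wL>8\rho$. Let $W\le W'$ be the roofs just before and just after that layer is processed. Put $\delta:=w/(4\rho)$. Then $1/L<\delta/2$, and $\delta\le1/4$ because $w\le\rho$.

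For each $y\in[0,1]$, some roof $V$ between $W$ and $W'$ has $\nu_V$-mass at least $w$ within distance $\delta/2$ of $y$. By (8),
$$\begin{aligned}\frac{w\delta}2&\le\int(\delta-|s-y|)^+\,d\nu_V(s)\\&=2\bar V(y)-\bar V(y-\delta)-\bar V(y+\delta)\\&\le2(W'-W)(y)+\int(\delta-|s-y|)^+\,d\nu_W(s).\end{aligned}$$
Integrate over $y\in[0,1]$ and use $\nu_W(\Delta)\le\rho$. This gives
$$\int_0^1(W'-W)\,dy\ge\frac12\Big(\frac{w\delta}2-\rho\delta^2\Big)=\frac{w^2}{32\rho}.$$
By Claim 14(b), every roof in the procedure has height at most $3\rho/2$. Summing over layers gives $\sum_{n:\,w_nL_n>8\rho}w_n^2\le48\rho^2$. ∎

## Appendix C: Proof of Corollary 13

It suffices to treat a finite sequence. Indeed, allocations chosen for a prefix can be extended with zero gaps, by giving each later type its favorite earlier allocation. Use the notation of Section 5 with $\mu_j=\delta_{x_j}$ for $1\le j\le N$.

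Given $q_0,\dots,q_N$, put $h_j(x):=\max_{i<j}\tilde x\cdot q_i$. The $j$-th term in Definition 2 is at most $(h_{j+1}-h_j)(x_j)$. Lemma 18 now gives the upper bound.

For the lower bound, (3) shows that $\{\gamma_j>0\}$ has measure at most $1$, and that $\nabla\phi_j=x_j$ almost everywhere on it. It also shows that $\nabla\phi_j=x_j$ somewhere in $\Omega_{V_j}$. So we can choose $z_j\in\Omega_{V_j}$ with
$$\nabla\phi_j(z_j)=x_j,\qquad\gamma_j(z_j)\ge G_j.$$
Set $q_j:=q(z_j,\phi_{j+1}(z_j))\in[0,1]^k$, and note that $q_0=0=q(0,3\eta)$.

Every $q_i$ with $i<j$ has the form $q(z,t)$ with $t\ge\phi_j(z)$. By (2) and (6),
$$\tilde x_j\cdot(q_j-q_i)\ge\frac{\gamma_j(z_j)}{3\eta}\ge\frac{G_j}{3\eta}.$$
Summing over $j$ and applying (4) gives $\mathrm{MenuGap}(X)\ge|\Omega|/(9k)$. ∎
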